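# How Much Stronger Must the Training Adversary Be? Limits of Dimension-Free Generalization Bounds for Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou, Jose and Simeone bounded the generalization error of adversarially trained quantum classifiers through the 2-Rényi mutual information of the embedding. For general attack budgets, their bounds contain a term that does not vanish with the training set size $T$. They also recommend training against a stronger adversary than the one met at test time. We determine how much this can achieve.

Let both adversaries be constrained in $p$-Schatten norm, with a training budget $R\ge1$ times the test budget. We consider bounds that hold uniformly over measurements and whose vanishing part depends only on the mutual information, the number of classes and $T$. For $p\ne2$, the smallest non-vanishing term valid for all test budgets lies between $(16R)^{-\kappa}$ and $(8/R)^{\kappa}$, where $\kappa=2p/|p-2|$. Thus no finite $R$ removes it. For $p=2$, it is zero when $R\ge2$ and positive when $R<\sqrt2$. For $p=1$, we find it exactly as a function of the two budgets. The upper bounds need no assumption on the embedding, and their vanishing parts decay as $1/\sqrt T$ up to logarithms. The lower bounds use explicit embeddings whose mutual information stays bounded while their dimension grows with $T$.

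## I. Introduction

*Motivation:* A quantum classifier embeds an input $x$ in a state $\rho(x)$ and measures that state. Without attacks, its generalization error is controlled by the 2-Rényi mutual information of the embedding, whatever the dimension $d$ of the Hilbert space [2]. Georgiou, Jose and Simeone [1] extended this guarantee to Schatten-norm attacks whose budget is at most of the order of the smallest eigenvalue of $\rho(x)$. For larger budgets, their bound has a term that does not decay with $T$, and they ask for tighter bounds.

The same paper allows the training and test adversaries to differ, and argues that the training adversary should be the stronger one. This suggests a way to remove the non-vanishing term. Training against an inflated budget raises the training risk, which may then cover the test risk. Since inflation also weakens the guarantee, one wants the smallest inflation that works. We show that the answer depends sharply on the norm.

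*Related Work:* The follow-up [3] removes the eigenvalue assumption by a covering argument. For binary measurements, its excess term is of order $\epsilon d^{2-1/p}/\sqrt T$ at budget $\epsilon$, so the information-theoretic character of the bound is lost. In classical learning, comparison with a larger perturbation set is known as tolerance [4], [5]. The sample complexities obtained there grow with the ambient dimension.

We use several existing ideas. Our classical model of an attack is built on the weights of Nussbaum and Szkoła [6]. The square-root threshold for $p=1$ is of gentle-measurement type. Sharp statements of that type, and a related comparison between measured and quantum smoothing, are due to Regula, Lami and Datta [7]. Covering a linear class by a mistake-bounded algorithm follows Zhang [8]. Choosing a high-dimensional hypothesis that treats seen and unseen inputs differently is a standard route to lower bounds [9], [10].

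*Main Contributions:* We call the smallest possible non-vanishing term of a uniform, dimension-free bound the *error floor* (Definition 1).

- For every $p\in[1,\infty]\setminus\{2\}$, we show that the budget ratio needed to bring the floor down to a small level $\xi$, for all test budgets, is $\xi^{-|1/2-1/p|}$ up to an absolute constant.
- We show that $p=2$ is the only exponent for which a fixed ratio removes the floor. Doubling the budget suffices for every embedding, and no ratio below $\sqrt2$ does.
- For $p=1$, we compute the floor exactly. Removing it at a small test budget $\epsilon'$ requires a training budget of about $\sqrt{2\epsilon'}$. For equal budgets, the formula gives the optimal replacement for the term $\epsilon\sqrt{2d}$ of [1].

## II. Problem Formulation

### A. Adversarial Risks

A discrete input $x$ and a label $c\in\{1,\dots,K\}$ are drawn from $P(x,c)$, and $x$ is mapped to a $d\times d$ density matrix $\rho(x)$. We write

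$$J=2^{I_2(X:Q)}=\Big(\operatorname{Tr}\sqrt{\textstyle\sum_xP(x)\rho(x)^2}\Big)^2 \tag{1}$$

for the exponentiated 2-Rényi mutual information. A classifier is a positive operator valued measure (POVM) $\Pi=\{\Pi_c\}_{c=1}^K$.

For a state $\rho$ and an operator $0\le M\le I$, define the *adversarial accuracy*

$$a_{p,\epsilon}(\rho,M)=\min\{\operatorname{Tr}(M\lambda):\ \lambda\ge0,\ \operatorname{Tr}\lambda=1,\ \|\lambda-\rho\|_p\le\epsilon\}. \tag{2}$$

The adversarial loss of [1] is $1-a_{p,\epsilon}(\rho(x),\Pi_c)$. Its expectation is the population risk $L_{p,\epsilon}(\Pi)$. Its average over an i.i.d. sample $\mathcal T=\{(x_n,c_n)\}_{n=1}^T$ is the training risk $\widehat L_{p,\epsilon}(\Pi,\mathcal T)$.

### B. Adversarial Mismatch and the Error Floor

With training parameters $(p,\epsilon)$ and test parameters $(p',\epsilon')$, the mismatched generalization error is

$$\mathcal G_{p,p',\epsilon,\epsilon'}(\Pi,\mathcal T)=L_{p',\epsilon'}(\Pi)-\widehat L_{p,\epsilon}(\Pi,\mathcal T).$$

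A trained POVM depends on the sample. As in the proofs of [1], we therefore bound the error for all POVMs at once. Our main object is

$$\mathcal U=\sup_\Pi\ \mathcal G_{p,p,\epsilon,\epsilon'}(\Pi,\mathcal T). \tag{3}$$

**Definition 1.** Fix $p$ and a set of budget pairs $(\epsilon,\epsilon')$. A number $\xi\ge0$ is *achievable* if there is a function $f(\bar J,K,T)$, tending to zero as $T\to\infty$ for each $\bar J$ and $K$, such that

$$\mathbb E\,\mathcal U\le\xi+f(\bar J,K,T) \tag{4}$$

for all these pairs and all $K$-class problems with $J\le\bar J$, in any dimension. The *error floor* is the infimum of the achievable numbers. We denote by $\xi_p(R)$ the floor for the set $\{(R\epsilon',\epsilon'):\epsilon'>0\}$.

Throughout, $1/p+1/q=1$, and $\kappa=|1/2-1/p|^{-1}\ge2$ for $p\ne2$. The letter $C$ denotes absolute constants. We write $\wedge,\vee$ for minimum and maximum, and $X=X_+-X_-$ for the decomposition into positive and negative parts. Functions of Hermitian matrices, including indicators, act on their eigenvalues.

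## III. Preliminaries

For equiprobable classes and equal budgets, [1, Theorem 4] bounds the generalization error with probability $1-\delta$ by

$$2\sqrt{JK/T}+\sqrt{2\log(2/\delta)/T}$$

plus an excess term. As $T\to\infty$, this term tends to $\epsilon\sqrt{2d}$ for $p=1$ and to $2\epsilon d$ for $p=\infty$. By [1, Theorem 5], the same bound holds for any weaker test adversary. The resulting non-vanishing term *increases* with the training budget.

Our upper bounds instead place a simpler function between the two adversarial accuracies. For a function $\tilde a(\rho,M)$, let

$$\mathcal R(\tilde a)=\mathbb E_{\mathcal T}\mathbb E_{\boldsymbol\sigma}\sup_\Pi\frac1T\sum_{n=1}^T\sigma_n\tilde a(\rho(x_n),\Pi_{c_n}),$$

where the $\sigma_n$ are independent uniform signs.

**Lemma 1.** *Suppose that, for all $\rho$ and $M$,*

$$a_{p,\epsilon}-\zeta\ \le\ \tilde a\ \le\ a_{p,\epsilon'}+\zeta'. \tag{5}$$

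*Then $\mathbb E\,\mathcal U\le\zeta+\zeta'+2\mathcal R(\tilde a)$.*

Indeed, (5) bounds the generalization error by $\zeta+\zeta'$ plus the difference between the sample mean and the expectation of $\tilde a$. Symmetrization [11, Ch. 26] gives the claim.

Changing one example changes $\mathcal U$ by at most $1/T$. By McDiarmid's inequality, each bound on $\mathbb E\,\mathcal U$ below also bounds $\mathcal U$ with probability $1-\delta$, after adding $\sqrt{\log(1/\delta)/(2T)}$.

We also use the following consequence of Hölder's inequality. For Hermitian $Y$ and real $\mu$,

$$Y\le M-\mu I\quad\Longrightarrow\quad a_{p,\epsilon}(\rho,M)\ge\mu+\operatorname{Tr}(\rho Y)-\epsilon\|Y\|_q. \tag{6}$$

## IV. Generalization Bounds with a Stronger Training Adversary

### A. Key Technical Challenge

The adversarial accuracy depends on coherences that the measurement statistics do not reveal. A small probability $w$ of the correct outcome may come from a fraction $w$ of the components of a mixture, or from an amplitude $\sqrt w$ in every component. In units set by the rank, erasing it costs about $w^{1/p}$ in the first case and $w^{1/2}$ in the second. Section VI shows that a POVM can choose between these cases separately for each input while $J$ stays bounded.

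The main task is to prove that nothing worse can happen, for states and measurements with arbitrary spectra. Write

$$\rho=\sum_ir_i|u_i\rangle\langle u_i|,\qquad M=\sum_jm_j|e_j\rangle\langle e_j|,\qquad \nu_{ij}=|\langle u_i|e_j\rangle|^2.$$

For a real array $z$, put $\|z\|_{p,\nu}=(\sum_{ij}\nu_{ij}|z_{ij}|^p)^{1/p}$. We compare (2) with the classical problem

$$\tilde a_{p,\gamma}(\rho,M)=\min\Big\{\sum_{ij}\nu_{ij}m_j(r_i-z_{ij}):\ z_{ij}\le r_i,\ \sum_{ij}\nu_{ij}z_{ij}=0,\ \|z\|_{p,\nu}\le\gamma\Big\}. \tag{7}$$

**Proposition 1.** *Let $1<p<\infty$, $\gamma>0$, $\xi\in(0,1]$ and $\Lambda=\xi^{-|1/2-1/p|}$. For all $\rho$ and $M$,*

$$\begin{aligned}
a_{2,\sqrt2\gamma}&\le\tilde a_{2,\gamma}\le a_{2,\gamma/\sqrt2}, &&\\
a_{p,4\Lambda\gamma}-\xi&\le\tilde a_{p,\gamma}\le a_{p,\gamma/2} &&\text{if }p<2,\\
a_{p,2\gamma}&\le\tilde a_{p,\gamma}\le a_{p,\gamma/(3\Lambda)}+\xi &&\text{if }p>2.
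\end{aligned}\tag{8}$$

**Proposition 2.** *For $1<p<\infty$ and $\gamma>0$,*

$$\mathcal R(\tilde a_{p,\gamma})\le C\sqrt{J(K+\log^3(2T))/T}.$$

### B. Main Results

**Theorem 1.** *Let $p\in[1,\infty]$, $\epsilon'>0$ and $\epsilon=R\epsilon'$ with $R\ge1$. If $p\ne2$, put $\bar\xi=(8/R)^\kappa$. If $p=2$, assume $R\ge2$ and put $\bar\xi=0$. For every embedding and data distribution,*

$$\mathbb E\,\mathcal U\le\bar\xi+C\sqrt{\frac{J\,(K+\log^3(2T))}{T}}. \tag{9}$$

For Hilbert–Schmidt attacks ($p=2$), doubling the training budget therefore recovers the non-adversarial bound of [2], up to a constant and logarithms. No eigenvalue assumption is needed. The next theorem shows that no other Schatten norm has this property, and that the exponent $\kappa$ is optimal.

**Theorem 2.** *Let $p\in[1,\infty]\setminus\{2\}$, $R\ge1$ and $D=\lceil(4R)^\kappa\rceil$. For every $T$ there are a problem with two equiprobable classes and $J\le2D$, and a test budget $\epsilon'>0$, such that with $\epsilon=R\epsilon'$,*

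$$\mathcal U\ge(16R)^{-\kappa}\qquad\text{for every training set of size }T.$$

*For $p=2$ and $1\le R<\sqrt2$, the same holds with $D$ and a positive lower bound depending only on $R$. In these examples, $\log d$ grows linearly in $T$, and $\epsilon'd^{1-1/p}$ does not depend on $T$.*

Together, the theorems give

$$(16R)^{-\kappa}\le\xi_p(R)\le(8/R)^\kappa\qquad(p\ne2).$$

For the two norms studied in [1], $p=1$ and $p=\infty$, the floor is $\Theta(R^{-2})$.

Theorem 1 also applies to different norms when the Hilbert–Schmidt norm lies between them. This includes $\{p,p'\}=\{1,\infty\}$.

**Corollary 1.** *If $p\wedge p'\le2\le p\vee p'$ and $\epsilon\ge2d^{(1/p-1/p')_+}\epsilon'>0$, then $\mathbb E\sup_\Pi\mathcal G_{p,p',\epsilon,\epsilon'}$ obeys (9) with $\bar\xi=0$.*

## V. The Exact Error Floor for Trace-Norm Attacks

For $p=1$, we can treat each pair of budgets separately, including pairs with a weaker training adversary.

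**Theorem 3.** *Let $p=1$, $0\le\epsilon\le2$ and $0<\epsilon'<2$. Put $\eta=\epsilon/2$ and $\eta'=\epsilon'/2$. The error floor for the pair $(\epsilon,\epsilon')$ equals*

$$\xi^\star=\left(\sqrt{\eta'}-\frac{\eta}{\sqrt{\eta'}+\sqrt{1-\eta}}\right)_+^2. \tag{10}$$

*More precisely, for every embedding, distribution and number of classes,*

$$\mathbb E\,\mathcal U\le\xi^\star+6\sqrt{J/T}, \tag{11}$$

*and no smaller floor is achievable, even for two equiprobable classes.*

Solving $\xi^\star=0$ shows that the floor vanishes exactly when

$$\epsilon\ \ge\ \frac{\epsilon'}2+\sqrt{2\epsilon'-\frac34\epsilon'^2}. \tag{12}$$

For example, a test budget of $0.02$ requires a training budget of about $0.209$.

For equal budgets, (10) becomes

$$\xi^\star=\frac{\epsilon(2-\epsilon)}{4+4\sqrt{\epsilon(2-\epsilon)}}\le\frac18 .$$

This is the best possible replacement for the term $\epsilon\sqrt{2d}$ of [1] in a bound of the form (4). The bound (11) also removes the factor $\sqrt K$.

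## VI. Examples and Final Remarks

All our lower bounds use one construction. Fix integers $D\ge2$ and $N\ge1$, and a number $w\in\{1/D,\dots,(D-1)/D\}$. Take a label qubit with basis $|1\rangle,|2\rangle$, and $N+1$ qudits of dimension $D$, numbered $0,\dots,N$.

Let $P_i$ project qudit $i$ onto the uniform superposition of its basis states and act as the identity on the other qudits. Its rank is $r=D^N$. The input $x=(i,c)$ is uniform on $\{1,\dots,N\}\times\{1,2\}$, has label $c$, and is embedded as

$$\rho(i,c)=|c\rangle\langle c|\otimes P_i/r. \tag{13}$$

Here $d=2Dr$. By Cauchy–Schwarz, $J\le d\,\mathbb E\operatorname{Tr}\rho(x)^2=2D$ for every $N$.

For $S\subseteq\{1,\dots,N\}$, let $Q$ project onto the basis strings $(z_0,\dots,z_N)$ satisfying

$$\Big(z_0+\sum_{i\in S}z_i\Big)\bmod D\in\{0,\dots,wD-1\}.$$

For $m\in[0,1]$, put $E=Q+m(I-Q)$. With $\bar c$ denoting the other label, define

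$$\Pi_c=|c\rangle\langle c|\otimes E+|\bar c\rangle\langle\bar c|\otimes(I-E). \tag{14}$$

Every input has clean accuracy $w+m(1-w)$. Under attack, however, there are two types.

- *Mixed inputs* ($i\notin S$). The projector $Q$ acts trivially on qudit $i$, so $P_iQ$ is a projector of rank $wr$.
- *Coherent inputs* ($i\in S$). Averaging over $z_i$ gives $P_iQP_i=wP_i$.

In the coherent case, take an orthonormal basis $f_1,\dots,f_r$ of the range of $P_i$. The vectors $Qf_l/\sqrt w$ and $(I-Q)f_l/\sqrt{1-w}$ are orthonormal. Tensored with $|c\rangle$, they span a $\Pi_c$-invariant subspace $\mathbb C^2\otimes\mathbb C^r$ on which

$$\rho=|\psi\rangle\langle\psi|\otimes I/r,\qquad \Pi_c=\operatorname{diag}(1,m)\otimes I,\qquad \psi=(\sqrt w,\sqrt{1-w}). \tag{15}$$

We choose $S$ so that the training inputs have the type that is harder to attack, and the unseen positions have the other type.

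These classifiers can be inaccurate, but for $p>1$ this is inessential. Add two orthogonal dimensions $|g_1\rangle,|g_2\rangle$, and add $|g_c\rangle\langle g_c|$ to $\Pi_c$. Draw an example from (13) with probability $\pi$, and otherwise use $|g_c\rangle$ with a uniform label $c$. Then $J\le2D+2$, and a budget $\epsilon$ lowers the accuracy on the new examples by at most $\epsilon$. The POVMs now have test risk at most $\pi+\epsilon'$, while their expected generalization error is at least $\pi$ times the bound of Theorem 2, minus $\epsilon$. Both budgets tend to zero as $T$ grows.

Our lower bounds concern guarantees that are uniform over POVMs, as in [1]. They do not assert that a particular training algorithm fails, and they do not exclude bounds with explicit dependence on $d$, even logarithmic dependence. We have located the critical ratio for $p=2$ only within $[\sqrt2,2]$. For $p\ne p'$, we prove only Corollary 1.

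## Appendix A: Proof of Proposition 1

We will see that the optimal attack in (7) and the optimal dual variable are both entrywise minima of two spectra. The next lemma turns such an array into a matrix of comparable norm.

### A. A matrix minimum

Let $A=\sum_ia_i|u_i\rangle\langle u_i|$ and $B=\sum_jb_j|e_j\rangle\langle e_j|$ be Hermitian. Put $\nu_{ij}=|\langle u_i|e_j\rangle|^2$ and $z_{ij}=a_i\wedge b_j$. Define the Hermitian matrix $Z=Z(A,B)$ by

$$\langle e_j|Z|e_k\rangle=\langle e_j|\,A\wedge(b_j\vee b_k)\,|e_k\rangle. \tag{16}$$

**Lemma 2.**

*(a) $Z\le A$, and $\langle e_j|Z|e_j\rangle=\sum_i\nu_{ij}z_{ij}$.*

*(b) $\|Z\|_2\le\sqrt2\|z\|_{2,\nu}$.*

*(c) If $1\le p\le2$, then $\|Z\|_p\le2\big(\sum_j(\sum_i\nu_{ij}z_{ij}^2)^{p/2}\big)^{1/p}$.*

*(d) If $A,B\ge0$ and $1\le p\le2$, then $\|Z\|_p\le3\big(\sum_i(\sum_j\nu_{ij}z_{ij}^2)^{p/2}\big)^{1/p}$.*

*(e) If $A,B\ge0$ and $2<p<\infty$, then $\|Z\|_p\le2^{1/p}\|z\|_{p,\nu}$.*

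*Proof.* (a) The diagonal follows from (16). Since $A-A\wedge h=\int_h^\infty\mathbf 1[A>s]\,ds$, comparing entries gives

$$A-Z=\int_{-\infty}^\infty\mathbf 1[B\le s]\,\mathbf 1[A>s]\,\mathbf 1[B\le s]\,ds\ \ge0. \tag{17}$$

(b), (c) Order the $b_j$ increasingly, and let $v_k=(A\wedge b_k)e_k$. Then $\|v_k\|^2=\sum_i\nu_{ik}z_{ik}^2$, and $Z_{jk}=\langle e_j|v_k\rangle$ for $j\le k$. Hence $\|Z\|_2^2\le2\sum_k\|v_k\|^2$, which is (b).

Write $Z=L+L^\dagger$, where $L$ is the upper triangular part of $Z$ with the diagonal halved. Then $\|Le_k\|\le\|v_k\|$. Concavity of $s^{p/2}$ gives $\operatorname{Tr}(L^\dagger L)^{p/2}\le\sum_k\|Le_k\|^p$, which proves (c).

(d) Let $Z_i=Z(a_i|u_i\rangle\langle u_i|,B)$, so that $Z=\sum_iZ_i$. Put $f_i=(B\wedge a_i)u_i$ and $g_i=\|f_i\|=(\sum_j\nu_{ij}z_{ij}^2)^{1/2}$. The identity $a\wedge(b\vee b')=a\wedge b+a\wedge b'-a\wedge b\wedge b'$ yields

$$Z_i=|f_i\rangle\langle u_i|+|u_i\rangle\langle f_i|-\int_0^{a_i}\mathbf 1[B>s]\,|u_i\rangle\langle u_i|\,\mathbf 1[B>s]\,ds.$$

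The integral is positive, with trace $\sum_j\nu_{ij}z_{ij}\le g_i$. Thus $\|Z_i\|_1\le3g_i$.

For complex $\alpha_i$ and $j\le k$, the $(j,k)$ entry of $\sum_i\alpha_iZ_i$ is the $j$th coordinate of the vector $\sum_i\alpha_iz_{ik}\langle u_i|e_k\rangle u_i$. Applying the same observation to the adjoint gives

$$\Big\|\sum_i\alpha_iZ_i\Big\|_2^2\le2\sum_i|\alpha_i|^2g_i^2.$$

So the linear map $\alpha\mapsto\sum_{i:g_i>0}\alpha_iZ_i/g_i$ has norm at most $3$ from $\ell_p$ to the Schatten class $S_p$ for $p=1$ and $p=2$. The Riesz–Thorin theorem for Schatten classes [12] states that such a bound then holds for all $p\in[1,2]$. Take $\alpha_i=g_i$.

(e) For $h\ge0$, (16) gives $Z=Z'+Z''$, where

$$Z'=Z(A\wedge h,B\wedge h),\qquad Z''=Z((A-h)_+,(B-h)_+).$$

By (17), $Z'$ is a difference of two operators between $0$ and $hI$, so $\|Z'\|_\infty\le h$. Comparing diagonal entries in an eigenbasis of $Z$, and then using (b), gives

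$$\operatorname{Tr}(|Z|-h)_+^2\le\|Z''\|_2^2\le2\sum_{ij}\nu_{ij}(z_{ij}-h)_+^2.$$

Multiply by $h^{p-3}$ and integrate over $h>0$. Since $\int_0^\infty(s-h)_+^2h^{p-3}dh=c_ps^p$ with $0<c_p<\infty$, we obtain $\|Z\|_p^p\le2\|z\|_{p,\nu}^p$. ∎

We need one scalar fact. Let $V\ge0$ be a random variable, let $1\le p\le2$, and set $\beta=\xi^{-1/p}\|V\|_p$. Markov's inequality and $(V\wedge\beta)^2\le\beta^{2-p}V^p$ give

$$\Pr(V>\beta)\le\xi,\qquad\|V\wedge\beta\|_2\le\xi^{1/2-1/p}\|V\|_p. \tag{18}$$

Every row and every column of $\nu$ is a probability vector.

### B. The left inequalities in (8)

Take a minimizer $z^0$ of (7). For each $j$, choose $\theta_j\in\mathbb R$ such that $z_{ij}=r_i\wedge\theta_j$ satisfies $\sum_i\nu_{ij}z_{ij}=\sum_i\nu_{ij}z^0_{ij}$. This is possible by continuity, because $z^0_{ij}\le r_i$. For $\varphi(s)=|s|^p$, convexity gives

$$\varphi(z^0_{ij})-\varphi(z_{ij})\ge\varphi'(z_{ij})(z^0_{ij}-z_{ij})\ge\varphi'(\theta_j)(z^0_{ij}-z_{ij}).$$

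The last step holds because $z_{ij}<\theta_j$ implies $z^0_{ij}\le r_i=z_{ij}$. Summing against $\nu$ shows that $z$ is also a minimizer. Let $\Theta=\sum_j\theta_j|e_j\rangle\langle e_j|$, and note that $\|\Theta_-\|_p=\|z_-\|_{p,\nu}$.

*Case $p=2$.* Take $\lambda=\rho-Z(\rho,\Theta)$. By Lemma 2(a), this is a state with $\operatorname{Tr}(M\lambda)=\tilde a_{2,\gamma}$. By (b), it is within $\sqrt2\gamma$ of $\rho$.

*Case $p>2$.* Take $\lambda=\rho-Z(\rho,\Theta_+)+\Theta_-$. This is again a state with $\operatorname{Tr}(M\lambda)=\tilde a_{p,\gamma}$. By (e),

$$\|\lambda-\rho\|_p\le2^{1/p}\big(\|z_+\|_{p,\nu}+\|z_-\|_{p,\nu}\big)\le2\gamma.$$

*Case $p<2$.* For each $i$, apply (18) to $V=r_i\wedge(\theta_j)_+$, with $j$ drawn from row $i$ of $\nu$. Let $\beta_i$ be the minimum of $r_i$ and the resulting threshold, and put $z'_{ij}=\beta_i\wedge(\theta_j)_+$. Then $0\le z'\le z_+$ and

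$$\sum_{ij}\nu_{ij}\big((z_{ij})_+-z'_{ij}\big)\le\xi\sum_ir_i=\xi.$$

Let $Z=Z(\sum_i\beta_i|u_i\rangle\langle u_i|,\Theta_+)$. We have $Z\le\rho$, and (d) with (18) gives $\|Z\|_p\le3\Lambda\gamma$. Also,

$$0\le\operatorname{Tr}Z\le\sum_{ij}\nu_{ij}(z_{ij})_+=\operatorname{Tr}\Theta_-.$$

Hence $\lambda=\rho-Z+\vartheta\Theta_-$ is a state for some $\vartheta\in[0,1]$. It is within $4\Lambda\gamma$ of $\rho$, and $0\le m_j\le1$ gives $\operatorname{Tr}(M\lambda)\le\tilde a_{p,\gamma}+\xi$.

### C. The right inequalities in (8)

Introduce multipliers for the linear constraints in (7), and apply the minimax theorem on the compact ball $\|z\|_{p,\nu}\le\gamma$, omitting entries with $\nu_{ij}=0$. This gives

$$\tilde a_{p,\gamma}=\sup_\mu\ \sup_{y_{ij}\le m_j-\mu}\Big\{\mu+\sum_{ij}\nu_{ij}r_iy_{ij}-\gamma\|y\|_{q,\nu}\Big\}. \tag{19}$$

We may assume $\mu\in[0,1]$. If $\mu<0$, replace $(\mu,y_{ij})$ by $(0,y_{ij}\wedge m_j)$. If $\mu>1$, replace it by $(1,y_{ij}+\mu-1)$. Neither replacement lowers the objective.

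Young's inequality gives, for $b\ge0$,

$$\gamma b=\inf_{t>0}\Big\{\frac{tb^q}{q}+\frac{\gamma^p}{pt^{p-1}}\Big\}. \tag{20}$$

Insert this in (19) and maximize entrywise for fixed $t$. It follows that we need only consider $y_{ij}=(m_j-\mu)\wedge\beta_i$, where $\beta_i=(r_i/t)^{p-1}\ge0$. Fix such $\mu$ and $y$, and put $B=\sum_i\beta_i|u_i\rangle\langle u_i|$. We apply Lemma 2 with the roles of the two bases exchanged.

*Case $p=2$.* The matrix $Y=Z(M-\mu I,B)$ satisfies

$$Y\le M-\mu I,\qquad \operatorname{Tr}(\rho Y)=\sum_{ij}\nu_{ij}r_iy_{ij},$$

and $\|Y\|_2\le\sqrt2\|y\|_{2,\nu}$.

*Case $p<2$.* Take $Y=Z((M-\mu I)_+,B)-(M-\mu I)_-$. The two displayed properties still hold. Since $q>2$, part (e) gives $\|Y\|_q\le2\|y\|_{q,\nu}$.

*Case $p>2$.* In each row $i$, apply (18) with exponent $q$ to $V=(y_{ij})_+\le1$. Replace $\beta_i$ by its minimum with the resulting threshold, and define $Y$ as in the previous case. Then $Y\le M-\mu I$ and $\operatorname{Tr}(\rho Y)\ge\sum_{ij}\nu_{ij}r_iy_{ij}-\xi$. By (c),

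$$\|Y\|_q\le2\Lambda\|y_+\|_{q,\nu}+\|y_-\|_{q,\nu}\le3\Lambda\|y\|_{q,\nu}.$$

In each case, apply (6) and take the supremum in (19). ∎

## Appendix B: Proof of Proposition 2, Theorem 1 and Corollary 1

### A. Hilbert space representation

Let $\rho_n=\rho(x_n)$ and $\omega=J^{-1/2}(\sum_xP(x)\rho(x)^2)^{1/2}$. This is a state whose support contains that of every $\rho_n$. Taking inverses on this support, put $B_n^2=\operatorname{Tr}(\rho_n^2\omega^{-1})$. Then $\mathbb E B_n^2=J$, and $B_n\ge1$ by Cauchy–Schwarz.

If $0\le\phi\le\rho_n$ and $\phi$ commutes with $\rho_n$, then, in the real Hilbert–Schmidt inner product,

$$\operatorname{Tr}\big(\phi\,\mathbf 1[\Pi_c>s]\big)=\big\langle W_\Pi(c,s),\,\omega^{-1/2}\phi\big\rangle,\qquad\|\omega^{-1/2}\phi\|_2\le B_n, \tag{21}$$

where $W_\Pi(c,s)=\omega^{1/2}\mathbf 1[\Pi_c>s]$. Moreover,

$$\sum_c\int_0^1\|W_\Pi(c,s)\|_2^2\,ds=\sum_c\operatorname{Tr}(\omega\Pi_c)=1.$$

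Thus $W_\Pi$ is a unit vector in the Hilbert space of matrix-valued functions of $(c,s)$.

### B. Rewriting the classical accuracy

In (19), it is optimal to take $y_{ij}=m_j-\mu$ when $m_j<\mu$, and $y_{ij}\ge0$ otherwise. Hence

$$\tilde a_{p,\gamma}=\sup_{\mu\in[0,1]}F_\mu(v_M(\mu)),$$

where $v_M(\mu)=\gamma\|(\mu I-M)_+\|_q$ is nondecreasing in $\mu$, and

$$F_\mu(v)=\operatorname{Tr}\big(\rho(M\wedge\mu)\big)+\sup_{0\le y_{ij}\le(m_j-\mu)_+}\Big\{\sum_{ij}\nu_{ij}r_iy_{ij}-\big(v^q+\gamma^q\|y\|_{q,\nu}^q\big)^{1/q}\Big\}.$$

The function $F_\mu$ is nonincreasing and 1-Lipschitz on $v\ge0$, and $F_\mu(v)\le1-v$.

Use (20) and the identity $\max_{0\le y\le b}(ry-ty^q/q)=\int_0^b(r-ts^{q-1})_+ds$. We obtain

$$F_\mu(v)=\sup_{t>0}\Big\{H_{\mu,t}-\frac{tv^q}{q\gamma^q}-\frac{\gamma^p}{pt^{p-1}}\Big\}, \tag{22}$$

where

$$H_{\mu,t}=\int_0^1\operatorname{Tr}\big(\phi_{\mu,t}(s)\mathbf 1[M>s]\big)ds,\qquad\phi_{\mu,t}(s)=\big(\rho-t(s-\mu)_+^{q-1}I\big)_+.$$

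For $h\ge0$, we have $\phi_{\mu+h,t}(s)=\phi_{\mu,t}(s-h)\ge\phi_{\mu,t}(s)$. The trace of the difference integrates to at most $h$ over $[0,1]$. Therefore $F_{\mu+h}(v)\le F_\mu(v)+h$.

### C. Covering and chaining

Fix a sample and an integer $k\ge1$, and let $\Gamma=\{0,1/k,\dots,1\}$. Define the *profile* of $M$ by

$$\hat v_M(\mu)=\lfloor k(v_M(\mu)\wedge1)\rfloor/k,\qquad\mu\in\Gamma.$$

Profiles are nondecreasing, so there are at most $\binom{2k+1}{k}\le4^k$ of them. We claim that

$$\Big|\tilde a_{p,\gamma}-\max_{\mu\in\Gamma}F_\mu(\hat v_M(\mu))\Big|\le1/k. \tag{23}$$

In one direction, rounding $\mu$ down loses at most $1/k$, and lowering $v$ loses nothing. In the other, use the Lipschitz property when $v_M(\mu)<1$, and $F_\mu(1)\le0\le\tilde a_{p,\gamma}$ otherwise.

Next fix an example $n$ and $\mu\in\Gamma$. The matrices $\phi_{\mu,t}(s)$ decrease with $t$, and $\int_0^1\operatorname{Tr}\phi_{\mu,t}(s)ds\in[0,1]$. Split this range into $k$ equal intervals, and select one $t$ for each interval that is reached. Every $t$ then has a representative $t'$ with $|H_{\mu,t}-H_{\mu,t'}|\le1/k$ for all $M$.

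There are at most $2Tk^2$ selected triples $(n,\mu,t')$. By (21), each has a vector $g$ of norm at most one, independent of $\Pi$, such that $H_{\mu,t'}=B_n\langle W_\Pi,g\rangle$.

Given $\Pi$, start with $\widehat W=0$. Whenever a selected $g$ and a sign satisfy $\langle W_\Pi-\widehat W,\pm g\rangle>1/k$, add $\pm g/k$ to $\widehat W$. Each step lowers $\|W_\Pi-\widehat W\|^2$ by more than $1/k^2$. The procedure therefore stops within $k^2$ steps, and has at most $(5Tk^2)^{k^2}$ possible outputs.

Suppose two POVMs have the same output and the same $K$ profiles. On example $n$, their values of $H_{\mu,t}$ differ by at most $(2B_n+2)/k$ for all $\mu\in\Gamma$ and $t>0$. By (22) and (23), their classical accuracies differ by at most $6B_n/k$.

Put $\bar B^2=T^{-1}\sum_nB_n^2$. In the normalized Euclidean metric on the sample, we have found a cover of radius $6\bar B/k$ whose size $\mathcal N_k$ satisfies

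$$\log\mathcal N_k\le k^2\log(5Tk^2)+kK\log4.$$

The chaining bound [11, Ch. 27] shows that the conditional Rademacher average is at most

$$6\bar B\,2^{-L}+36\bar B\sum_{l=1}^L2^{-l}\sqrt{\frac{\log\mathcal N_{2^l}}T}$$

for every $L\ge1$. With $\sqrt T<2^L\le2\sqrt T$, this is at most $C\bar B(\log^{3/2}(2T)+\sqrt K)/\sqrt T$. Since $\mathbb E\bar B\le\sqrt J$, Proposition 2 follows. ∎

### D. Proof of Theorem 1

For $p=2$, apply Lemma 1 and both propositions with $\gamma=\sqrt2\epsilon'$.

For $p\ne2$, we may assume $R\ge8$, since $\mathcal U\le1$. Put $\xi=(8/R)^\kappa$, so that $\Lambda=R/8$. Take $\gamma=2\epsilon'$ if $1<p<2$, and $\gamma=3\Lambda\epsilon'$ if $2<p<\infty$. The training budgets required in (8) are $8\Lambda\epsilon'$ and $6\Lambda\epsilon'$, respectively. Both are at most $\epsilon$, so Lemma 1 and Proposition 2 give (9).

It remains to treat $p=1$ and $p=\infty$. Scaling a perturbation by $d^{-|1/p-1/\tilde p|}$ converts a feasible attack in either of the norms $p,\tilde p$ into a feasible attack in the other. Therefore

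$$|a_{p,\epsilon}-a_{\tilde p,\epsilon}|\le1-d^{-|1/p-1/\tilde p|}$$

uniformly in $\rho$, $M$ and $\epsilon$. The constant $C$ does not depend on $p$, so (9) passes to the limit for each fixed problem. ∎

### E. Proof of Corollary 1

Put $\gamma=d^{(1/2-1/p')_+}\epsilon'$. The test ball lies in the Hilbert–Schmidt ball of radius $\gamma$. The Hilbert–Schmidt ball of radius $2\gamma$ lies in the $p$-ball of radius

$$2\gamma d^{(1/p-1/2)_+}=2d^{(1/p-1/p')_+}\epsilon'\le\epsilon.$$

Apply Theorem 1 with exponent $2$. ∎

## Appendix C: Proof of Theorem 2

Use (13) and (14) with $m=0$ and $w=1/D$. Measure budgets by $\bar\epsilon=\epsilon r^{1/q}$, and write $a$ for the adversarial accuracy of an input. Always $a\le w$.

### A. Mixed inputs

Apply (6) with $\mu=0$ and $Y=|c\rangle\langle c|\otimes P_iQ$. For an attack, move the component $P_iQ/r$ to the block $\bar c$, where $\Pi_c$ annihilates it. This costs $\bar\epsilon=(2w)^{1/p}$. Thus

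$$a\ge w-\bar\epsilon\,w^{1/q},\qquad a=0\ \text{ if }\ \bar\epsilon\ge2w^{1/p}. \tag{24}$$

For $p=2$, spread the removed mass uniformly over the kernel of $\Pi_c$, which has dimension $Dr$. This costs $\bar\epsilon^2=w+w^2/D$. In particular, $a=0$ if $\bar\epsilon\ge\sqrt{w(1+w)}$.

### B. Coherent inputs

Work on the subspace (15). Let $g=\sqrt{w(1-w)}$ and $\theta\in[0,1]$. In the basis $\psi,\ (\sqrt{1-w},-\sqrt w)$, the operator $\operatorname{diag}(1,0)$ has matrix

$$\begin{pmatrix}w&g\\g&1-w\end{pmatrix}\ \ge\ Y_0:=\theta\begin{pmatrix}(2-\theta)w&g\\g&0\end{pmatrix}.$$

The inequality holds because the difference has nonnegative diagonal and zero determinant. Direct calculation gives

$$\|Y_0\|_q\le\|Y_0\|_1\le2\theta\sqrt w,\qquad\|Y_0\|_2\le\theta\sqrt{2w(1+w)}.$$

By (6) with $Y=Y_0\otimes I$, we have $a\ge(2\theta-\theta^2)w-2\theta\sqrt w\,\bar\epsilon$. Choose $\theta=(1-\bar\epsilon/\sqrt w)_+$. For an attack, replace $\psi$ by $(0,1)$ in (15), at cost $\bar\epsilon=2^{1/p}\sqrt w$. Thus

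$$a\ge(\sqrt w-\bar\epsilon)_+^2,\qquad a=0\ \text{ if }\ \bar\epsilon\ge2\sqrt w. \tag{25}$$

For $p=2$, the bound on $\|Y_0\|_2$ improves the first inequality to $a\ge(\sqrt w-\bar\epsilon\sqrt{(1+w)/2})_+^2$.

### C. Choice of parameters

For $p\ne2$, take $N=8T$. The choice of $D$ ensures $w^{1/\kappa}\le1/(4R)$.

*Case $p<2$.* Let $S$ be the set of positions occurring in the sample, and put $\bar\epsilon'=2w^{1/p}$. Then $R\bar\epsilon'\le\sqrt w/2$. By (25), the training accuracy is at least $w/4$. By (24), unseen positions have test accuracy zero.

*Case $p>2$.* Let $S$ be the set of unseen positions, and put $\bar\epsilon'=2\sqrt w$. Then $R\bar\epsilon'\le w^{1/p}/2$. By (24), the training accuracy is at least $w/2$. By (25), unseen positions have test accuracy zero.

In both cases, the population accuracy is at most $wT/N=w/8$. Since $D\le2(4R)^\kappa$ and $\kappa\ge2$,

$$\mathcal U\ge w/8\ge(4R)^{-\kappa}/16\ge(16R)^{-\kappa}.$$

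*Case $p=2$.* Choose $D$ so that $R(1+w)<\sqrt2$. Put $\zeta=(1-R(1+w)/\sqrt2)^2$ and $N=\lceil2T/\zeta\rceil$. Let $S$ be the set of seen positions, and take $\bar\epsilon'=\sqrt{w(1+w)}$. The training accuracy is at least $w\zeta$, and the population accuracy is at most $wT/N$. Hence $\mathcal U\ge w\zeta/2$.

Finally, $d=2D^{N+1}$, and $\epsilon'd^{1/q}=\bar\epsilon'(2D)^{1/q}$ does not depend on $T$. ∎

## Appendix D: Proof of Theorem 3

Both directions rest on one two-dimensional identity. For $w\in(0,1)$, put

$$u=\frac{\eta}{\sqrt w+\sqrt{1-\eta}}.$$

Suppose $u\le\sqrt w$, and set $\xi=(\sqrt w-u)^2$, $\psi=(\sqrt w,\sqrt{1-w})$ and $\phi=(\sqrt\xi,\sqrt{1-w})$. Then

$$X:=|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|=u\begin{pmatrix}2\sqrt w-u&\sqrt{1-w}\\\sqrt{1-w}&0\end{pmatrix}.$$

Let $v$ be the unit vector proportional to $(\sqrt w+\sqrt{1-\eta},\sqrt{1-w})$. Multiplication gives

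$$Xv=\eta v,\qquad\text{and hence}\qquad\operatorname{Tr}X_+=\eta. \tag{26}$$

The second equality follows from $\det X\le0$ when $\eta>0$, and from $X=0$ when $\eta=0$.

### A. Upper bound

Let $\alpha_{\min}(M)$ be the smallest eigenvalue of $M$, and define

$$\tilde a(\rho,M)=\int_0^1\big(\operatorname{Tr}(\rho\,\mathbf 1[M>s])-\eta'\big)_+ds+\eta'\alpha_{\min}(M).$$

*Comparison with the test attack.* A test attack lowers the probability of any projector by at most $\eta'$. For $s<\alpha_{\min}(M)$, the projector $\mathbf 1[M>s]$ is the identity, and its probability cannot change. Integrating over $s$ gives $\tilde a\le a_{1,\epsilon'}$.

*Comparison with the training attack.* We show that $a_{1,\epsilon}\le\tilde a+\xi^\star$. Take $w=\eta'$. If $u>\sqrt w$, first decrease $\eta$ until $u=\sqrt w$. This only weakens the attack, and in either case $\xi=\xi^\star$.

Choose an eigenvalue $m_*$ of $M$ such that

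$$\operatorname{Tr}(\rho\,\mathbf 1[M>m_*])\le\eta'\le\operatorname{Tr}(\rho\,\mathbf 1[M\ge m_*]).$$

Let $\Psi$ be a purification of $\rho$ tensored with an auxiliary qubit. Consider the projector

$$F=\mathbf 1[M>m_*]\otimes I+\mathbf 1[M=m_*]\otimes|1\rangle\langle1|,$$

where $|1\rangle\langle1|$ acts on that qubit. It commutes with $M$. Choose the pure state of the qubit so that $\langle\Psi|F|\Psi\rangle=\eta'$. Considering $s<m_*$ and $s\ge m_*$ separately gives

$$\tilde a=\langle\Psi|(I-F)M|\Psi\rangle+\eta'\alpha_{\min}(M).$$

Put $\Phi=\sqrt{\xi/\eta'}\,F\Psi+(I-F)\Psi$. Let $f$ be a unit eigenvector for $\alpha_{\min}(M)$, and define the state

$$\lambda=\operatorname{Tr}_{\rm aux}|\Phi\rangle\langle\Phi|+(\eta'-\xi)|f\rangle\langle f|,$$

where the partial trace removes both auxiliary systems. Then $\operatorname{Tr}(M\lambda)\le\tilde a+\xi$. Moreover,

$$\rho-\lambda\le\operatorname{Tr}_{\rm aux}\big(|\Psi\rangle\langle\Psi|-|\Phi\rangle\langle\Phi|\big)_+.$$

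The right side is positive and has trace $\eta$ by (26). Hence $\|\rho-\lambda\|_1=2\operatorname{Tr}(\rho-\lambda)_+\le\epsilon$, as required.

*Rademacher complexity.* Fix $s>0$. The contraction inequality [11, Ch. 26] removes the 1-Lipschitz map $b\mapsto(b-\eta')_+$. Since $\mathbf 1[\Pi_c>s]\le\Pi_c/s$, we have $\sum_c\|W_\Pi(c,s)\|_2^2\le1/s$. By (21) and Cauchy–Schwarz, the integrand of $\tilde a$ has Rademacher complexity at most $\sqrt{J/(sT)}$.

Also, $\sum_c\alpha_{\min}(\Pi_c)\le1$, so the vector $(\alpha_{\min}(\Pi_c))_c$ has Euclidean norm at most one. The last term of $\tilde a$ therefore contributes at most $1/\sqrt T$. Thus

$$\mathcal R(\tilde a)\le\int_0^1\sqrt{\frac J{sT}}\,ds+\frac1{\sqrt T}\le3\sqrt{\frac JT}.$$

Lemma 1 now gives (11).

### B. Lower bound

Assume $\xi^\star>0$. Choose a rational $w\le\eta'$ close enough to $\eta'$ that $u<\sqrt w$, and let $D$ be its denominator. Use (13) and (14), with $S$ the set of seen positions and

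$$m=\frac{\sqrt\xi}{\sqrt w+\sqrt{1-\eta}}\in(0,1].$$

On an unseen position, move $P_iQ/r$ to the block $\bar c$. This costs $2w\le\epsilon'$ and leaves accuracy $m(1-w)$. The population accuracy is therefore at most $m(1-w)+T/N$.

On a seen position, use (15) and put $M_0=\operatorname{diag}(1,m)$. The choice of $m$ makes $M_0\phi$ proportional to $v$. By Cauchy–Schwarz,

$$M_0\ge\frac{M_0|\phi\rangle\langle\phi|M_0}{\langle\phi|M_0|\phi\rangle}=\chi|v\rangle\langle v|$$

for some $\chi>0$. A training attack lowers the probability of the projector $|v\rangle\langle v|\otimes I$ by at most $\eta$. By (26), the training accuracy is at least

$$\chi\big(|\langle v|\psi\rangle|^2-\eta\big)=\chi|\langle v|\phi\rangle|^2=\langle\phi|M_0|\phi\rangle=\xi+m(1-w).$$

Consequently $\mathcal U\ge\xi-T/N$ for every training set. Since $J\le2D$ for every $N$, every achievable number is at least $\xi$. Letting $w$ tend to $\eta'$ through rationals $w\le\eta'$ gives $\xi\to\xi^\star$. ∎
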